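\documentclass[a4paper,11pt]{amsart}

\usepackage[left=2.7cm, right=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RS}{\mathit{RS}}
\newcommand{\IRS}{\mathit{IRS}}

\begin{document}

\title[When optimistic rough sets form a lattice]{When the optimistic rough sets of two equivalences form a lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the pairs of equivalences, on a set of any cardinality, whose optimistic multigranular rough sets form a lattice. The obstructions are certain rayless trees formed by the equivalence classes. For two equivalences, the lattice property is coNP-complete on finite sets and $\boldsymbol{\Pi}^1_2$-complete on countable sets. For any finite number $n$ of equivalences, every element of the Dedekind--MacNeille completion is a join of $n$ rough sets, and this bound is sharp.
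\end{abstract}

\keywords{Equivalence relation, multigranular approximation, rough set, complete lattice, Dedekind--MacNeille completion, bipartite multigraph, rayless tree, coNP-completeness}

\maketitle

\section{Introduction and preliminaries} \label{Sec:Intro}

In the theory of Z.~Pawlak \cite{Pawl82}, a subset of a universe $U$ is approximated from below and from above by unions of classes of an equivalence. Following T.~B.~Iwi\'nski \cite{Iwin87}, the pair of these approximations is called a rough set, and rough sets are compared coordinatewise. J.~Pomyka{\l}a and J.~A.~Pomyka{\l}a \cite{PomPom88} showed that the resulting ordered set is a complete Stone lattice. The multigranular model of Y.~Qian, J.~Liang, Y.~Yao and C.~Dang \cite{Qian2010} uses several equivalences at once; its approximation operators are studied further in \cite{She2012}.

Let $\E = (E_1,\dots,E_n)$ be a finite nonempty sequence of equivalences on $U$. The set $U$ may be infinite, and the Axiom of Choice is used freely. We write $E_i(x)$ for the $E_i$-class of $x$ and $X^c$ for $U \setminus X$. A class of any $E_i$ is called a \emph{granule}. The \emph{optimistic lower} and \emph{upper approximations} of $X \subseteq U$ are
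\[
X_\E = \{ x \mid E_i(x) \subseteq X \text{ for some } i \}
\quad \text{and} \quad
X^\E = \{ x \mid E_i(x) \cap X \neq \emptyset \text{ for all } i \}.
\]
The first is an interior operator, the second is a closure operator, and $(X^\E)^c = (X^c)_\E$. We call unions of granules \emph{open} and their complements \emph{closed}; these are the fixed points of the two operators. The \emph{rough set} of $X$ is $\rho(X) = (X_\E,X^\E)$, and
\[ \RS(\E) = \{ \rho(X) \mid X \subseteq U \} \]
is ordered by coordinatewise inclusion. Let $\Sigma$ be the set of all $x$ such that $\{x\}$ is a granule, and put
\[
\IRS(\E) = \{ (A,B) \mid A \text{ is open, } B \text{ is closed, } A \subseteq B, \ (B \setminus A) \cap \Sigma = \emptyset \},
\]
with the same order. For $\E = (P,Q)$, we write $\RS(P+Q)$ and $\IRS(P+Q)$.

The order structure of $\RS(P+Q)$ was investigated by J.~J\"arvinen and S.~Radeleczki \cite{JarRad20}. They found that it need not be a lattice, and proved two theorems about it. The first states that $\RS(P+Q)$ is a complete lattice provided that, for all $x \in U$,
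\begin{equation} \label{Eq:C} \tag{C}
|(P \cap Q)(x)| = 1 \quad \text{implies} \quad x \in \Sigma.
\end{equation}
In particular, this applies to \emph{coherent} equivalences, for which $P(x)$ and $Q(x)$ are comparable for every $x$. The second theorem states that each element of $\IRS(P+Q)$ is a join of some family of rough sets and a meet of some family of rough sets. Thus $\IRS(P+Q)$ is the Dedekind--MacNeille completion of $\RS(P+Q)$; see \cite{DaPr02} for this notion and \cite{JarRad14} for an earlier description of the same kind for tolerances.

The subject was taken further by D.~G\'eg\'eny, L.~Kov\'acs and S.~Radeleczki \cite{GKR22}; see also the thesis \cite{Geg26}. As far as we recall, \cite{GKR22} carries the theory of \cite{JarRad20} over to more than two equivalences. We were not able to consult the full texts of these two works, and we claim no priority for the fact that $\IRS(\E)$ is the completion also when $n>2$.

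The main purpose of this paper is to replace \eqref{Eq:C} by a condition that is both necessary and sufficient. Section~\ref{Sec:Joins} sharpens the completion theorem: for $n$ equivalences, joins and meets of $n$ rough sets are enough, and $n$ cannot be lowered. Hence $\RS(\E)$ is complete as soon as it is a lattice. In Section~\ref{Sec:Pairs} we determine which elements of $\IRS(P+Q)$ are rough sets. This leads to the main result, Theorem~\ref{Thm:Main} in Section~\ref{Sec:Lattice}: $\RS(P+Q)$ is a lattice if and only if the graph of the classes of $P$ and $Q$ contains no tree of a certain kind, called a trap. Section~\ref{Sec:Complexity} shows that the logical complexity of this criterion cannot be reduced, either on finite or on countable universes. The closing remarks say what is left open for three or more equivalences.

\section{Finite joins in the smallest completion} \label{Sec:Joins}

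In this section, $\E = (E_1,\dots,E_n)$ is arbitrary. The first lemma is proved in \cite{JarRad20} for $n=2$, and the argument is the same in general.

\begin{lemma} \label{Lem:Basic}
The ordered set $\IRS(\E)$ is a complete lattice including $\RS(\E)$, in which
\[ \bigvee_{j \in J} (A_j,B_j) = \Big( \bigcup_{j \in J} A_j, \big( \bigcup_{j \in J} B_j \big)^\E \Big). \]
The map ${\sim}(A,B) = (B^c,A^c)$ is an order-reversing involution of both $\IRS(\E)$ and $\RS(\E)$.
\end{lemma}

\begin{proof}
For $x \in \Sigma$, the statements $x \in X_\E$, $x \in X$ and $x \in X^\E$ are equivalent. This gives $\RS(\E) \subseteq \IRS(\E)$. It also shows that an element of $\Sigma \cap (\bigcup_j B_j)^\E$ lies in some $B_j$, and hence in $A_j$. So the displayed pair belongs to $\IRS(\E)$, and it is clearly the least upper bound. For the last claim, note that $A^c \setminus B^c = B \setminus A$ and ${\sim}\rho(X) = \rho(X^c)$.
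\end{proof}

\begin{lemma} \label{Lem:Splitting}
Let $(A,B) \in \IRS(\E)$ and $D = B \setminus A$.
\begin{enumerate}[\rm (i)]
\item Let $X_1,\dots,X_k \subseteq B$ and $A \subseteq X_1$. If each granule that meets $D$ meets some $X_j$ but is included in no $X_j$, then $(A,B) = \rho(X_1) \vee \dots \vee \rho(X_k)$ in $\IRS(\E)$.
\item We have $\rho(X) = (A,B)$ if and only if $A \subseteq X \subseteq B$ and each granule that meets $D$ meets both $X$ and $X^c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $Y = \bigcup_j X_j$. By Lemma~\ref{Lem:Basic}, the join equals $(\bigcup_j (X_j)_\E, Y^\E)$. A granule included in some $X_j$ lies in $B$ and misses $D$, so it lies in $A$. Since $A$ is open, $A \subseteq (X_1)_\E$. The first coordinate is therefore $A$. Since $B$ is closed, $Y^\E \subseteq B$. Moreover, $A \subseteq Y$, and $D \subseteq Y^\E$ by the assumption. Thus $Y^\E = B$.

(ii) Sufficiency is the case $k=1$ of (i). Conversely, let $\rho(X) = (A,B)$. Then $A \subseteq X \subseteq B$. If a granule $K$ contains $x \in D$, then $K$ meets $X$ because $x \in X^\E$, and $K$ meets $X^c$ because $x \notin X_\E$.
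\end{proof}

The next proof is a form of greedy colouring.

\begin{theorem} \label{Thm:Joins}
For $n$ equivalences, every element of $\IRS(\E)$ is a join of at most $n$ rough sets and a meet of at most $n$ rough sets.
\end{theorem}

\begin{proof}
Let $(A,B) \in \IRS(\E)$ and well-order $D = B \setminus A$. We colour some elements of $B$ with the colours $1,\dots,n$. First, all elements of $A$ receive colour $1$. Then the elements $x \in D$ are treated in order. If each of $E_1(x),\dots,E_n(x)$ already contains a coloured element, $x$ stays uncoloured. Otherwise, at most $n-1$ of these granules contain a coloured element. We pick one coloured element from each of them, and give $x$ a colour that none of the picked elements has.

Let $X_j$ be the set of elements of colour $j$, and let $K$ be a granule containing some $x \in D$. After $x$ has been treated, $K$ contains a coloured element, so $K$ meets some $X_j$. Suppose that $K \subseteq X_j$ for some $j$. Then $K \subseteq A \cup D$, and $|K| \geq 2$ because $x \notin \Sigma$. Hence some $y \in K \cap D$ was coloured later than another element of $K$. By the rule, the colour of $y$ differs from that of some element of $K$, a contradiction.

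Lemma~\ref{Lem:Splitting}(i) now gives $(A,B) = \rho(X_1) \vee \dots \vee \rho(X_n)$. The claim on meets follows by applying this to ${\sim}(A,B)$.
\end{proof}

\begin{example}
The bound is attained for every $n \geq 2$. Let $U = \Z_n \cup \{a' \mid a \in \Z_n\}$, where the $a'$ are new elements. For $i \in \Z_n$, let the nonsingleton classes of $E_i$ be the sets $\{a,b\}$ with $a \neq b$ and $a+b = i$, and the sets $\{a,a'\}$ with $2a = i$. Then $\Sigma = U \setminus \Z_n$, and every subset of $\Z_n$ is closed. In particular, $(\emptyset,\Z_n) \in \IRS(\E)$. Every two-element subset of $\Z_n$ is a granule, so the only rough sets below $(\emptyset,\Z_n)$ are $(\emptyset,\emptyset)$ and the $n$ pairs $(\emptyset,\{a\})$. All of the latter are needed to obtain $(\emptyset,\Z_n)$ as a join.
\end{example}

\begin{corollary} \label{Cor:Complete}
For finitely many equivalences on any set, the following are equivalent:
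\begin{enumerate}[\rm (a)]
\item $\RS(\E)$ is a lattice;
\item $\RS(\E)$ is a complete lattice;
\item $\RS(\E) = \IRS(\E)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Only (a)$\Rightarrow$(c) needs an argument. Let two rough sets have the join $u$ in $\RS(\E)$ and the join $v$ in $\IRS(\E)$. Then $v \leq u$. By Theorem~\ref{Thm:Joins}, $v$ is a meet of rough sets. Each of these is an upper bound of the two given ones, so it lies above $u$. Hence $u = v$. Thus $\RS(\E)$ is closed under the finite joins of $\IRS(\E)$, and Theorem~\ref{Thm:Joins} gives (c).
\end{proof}

\section{Approximation pairs of two equivalences} \label{Sec:Pairs}

We use the standard representation of two equivalences $P$ and $Q$ by a bipartite multigraph $G(P,Q)$. Its vertices are the $P$-classes on one side and the $Q$-classes on the other; a common class of $P$ and $Q$ gives a vertex on each side. Its edges are the elements of $U$, and $x$ joins $P(x)$ to $Q(x)$. So a vertex, viewed as a set, consists of the edges incident with it. Every bipartite multigraph without isolated vertices arises in this way.

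An edge is \emph{single} if no other edge has the same ends, that is, if $|(P \cap Q)(x)| = 1$. A \emph{leaf} is a vertex with exactly one edge, so $\Sigma$ is the set of edges incident with leaves. A \emph{tree} is a connected multigraph without cycles, where two parallel edges count as a cycle. A \emph{ray} is a one-way infinite path, and a tree is \emph{rayless} if it contains no ray.

\begin{definition}
The \emph{boundary graph} of $(A,B) \in \IRS(P+Q)$ consists of the edges in $B \setminus A$ and their ends. A connected component of it is \emph{biased} if its vertices on one side of $G(P,Q)$ are all included in $B$, and its vertices on the other side are all disjoint from $A$.
\end{definition}

The following theorem is related to the familiar fact that a finite connected graph has an orientation without sinks unless it is a tree. Its proof uses a transfinite version of unit propagation.

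\begin{theorem} \label{Thm:Pairs}
A pair $(A,B) \in \IRS(P+Q)$ belongs to $\RS(P+Q)$ if and only if no component of its boundary graph is a biased rayless tree.
\end{theorem}

\begin{proof}
Put $D = B \setminus A$. Assume first that $(A,B) = \rho(X)$, and consider a biased component. By symmetry, let its $P$-vertices be included in $B$ and its $Q$-vertices be disjoint from $A$. By Lemma~\ref{Lem:Splitting}(ii), each of its $P$-vertices has an edge in $B \setminus X \subseteq D$, and each of its $Q$-vertices has an edge in $X \setminus A \subseteq D$. Always leaving a vertex along such an edge, we get an infinite walk in the component whose edges lie alternately inside and outside $X$. Consecutive edges of the walk are distinct, and in a tree such a walk is a ray. So the component is not a rayless tree.

Conversely, assume that no component is a biased rayless tree. Colour the edges in $A$ red and those in $B^c$ blue. By Lemma~\ref{Lem:Splitting}(ii), it suffices to colour $D$ so that each vertex of the boundary graph has edges of both colours; then $X$ can be taken to be the set of red edges. Each such vertex has at least two edges in $G(P,Q)$, because $D \cap \Sigma = \emptyset$.

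Call a vertex $K$ \emph{critical} if exactly one of its edges is uncoloured and all the others have the same colour. As long as there is a critical vertex, choose one, say $K$, and give its uncoloured edge the opposite colour. We say that $K$ \emph{acts}, and denote this edge by $e(K)$ and its other end by $f(K)$. At limit stages we take the union of the earlier colourings. Each step colours a new edge, so the process stops at some ordinal. A vertex acts at most once, and the map $e$ is injective.

We claim that, when the process stops, no vertex of the boundary graph has all its edges coloured with the same colour. Suppose that $K_0$ is such a vertex. Then $K_0$ has not acted. Define
\[
L_0 = \{K_0\}, \qquad L_{m+1} = \{ K \mid K \text{ has acted and } f(K) \in L_m \}, \qquad T = \bigcup_{m \geq 0} L_m .
\]
The sets $L_m$ are pairwise disjoint, since $f(K_0)$ is undefined. All edges at vertices of $T$ are coloured. Let $K \in L_m$ and $x \in K \cap D$, where $x \neq e(K)$ if $m \geq 1$. The edge $x$ was coloured by one of its ends, and not by $K$. Hence $x = e(K')$ for some $K' \in L_{m+1}$, and if $m \geq 1$, then $K'$ acted before $K$.

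It follows that the edges of $D$ incident with $T$ are exactly the edges $e(K)$ with $K \in T \setminus \{K_0\}$. So $T$ is the vertex set of a component of the boundary graph, and this component is a tree with root $K_0$ and parent map $f$. If it had a ray, it would have one starting at $K_0$. The stages at which the other vertices of that ray acted would form an infinite decreasing sequence of ordinals. Thus the tree is rayless.

By induction on $m$, the edges of $K \in L_m$ other than $e(K)$ have the colour of the edges of $K_0$ if $m$ is even, and the opposite colour if $m$ is odd. Recall that $e(K) \in D$. So for the vertices of $T$ on one side, all edges outside $D$ are red, and these vertices are included in $B$. For those on the other side, all edges outside $D$ are blue, and these vertices are disjoint from $A$. The component is therefore biased. This contradiction proves the claim.

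No critical vertex is left. By the claim, every vertex of the boundary graph that does not yet have both colours has at least two uncoloured edges. Choose a pair of uncoloured edges in each such vertex, and regard these pairs as the edges of an auxiliary graph on the uncoloured elements of $U$. The pairs chosen in $P$-classes are pairwise disjoint, and so are those chosen in $Q$-classes. The auxiliary graph is thus a union of two matchings, and has no odd cycle. A proper colouring of it with red and blue completes the required colouring.
\end{proof}

\section{The lattice property of $\RS(P+Q)$} \label{Sec:Lattice}

We now eliminate the pair $(A,B)$ from the obstruction found above. For a set $T$ of vertices, let $N(T)$ be the set of vertices outside $T$ that have a neighbour in $T$.

\begin{definition}
A set $T$ of vertices of $G(P,Q)$ is a \emph{trap} if
\begin{enumerate}[\rm ({T}1)]
\item $|T| \geq 2$ and $T$ contains no leaf of $G(P,Q)$;
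\item the subgraph induced by $T$ is a rayless tree;
\item no edge has both ends in $N(T)$.
\end{enumerate}
\end{definition}

In terms of classes, (T3) says that the classes outside $T$ that meet a member of $T$ are pairwise disjoint. By (T1) and (T2), an edge with both ends in a trap is single and does not belong to $\Sigma$.

\begin{theorem} \label{Thm:Main}
For equivalences $P$ and $Q$ on an arbitrary set, the following are equivalent:
\begin{enumerate}[\rm (a)]
\item $\RS(P+Q)$ is a lattice;
\item $\RS(P+Q)$ is a complete lattice;
\item $\RS(P+Q) = \IRS(P+Q)$;
\item $G(P,Q)$ has no trap.
\end{enumerate}
\end{theorem}

\begin{proof}
Conditions (a), (b) and (c) are equivalent by Corollary~\ref{Cor:Complete}.

(c)$\Rightarrow$(d): Suppose that $T$ is a trap. Let $W_P$ and $W_Q$ be the unions of the $P$-vertices and of the $Q$-vertices in $N(T)$, respectively. These open sets are disjoint by (T3). Put
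\[ A = W_Q \cup (\Sigma \setminus W_P) \qquad \text{and} \qquad B = U \setminus W_P. \]
Every subset of $\Sigma$ is open, so $A$ is open. Also $B$ is closed, $A \subseteq B$ and $\Sigma \cap B \subseteq A$. Thus $(A,B) \in \IRS(P+Q)$.

An edge with both ends in $T$ lies in none of $W_P$, $W_Q$ and $\Sigma$, so it lies in $B \setminus A$. An edge with only its $P$-end in $T$ lies in $W_Q \subseteq A$. An edge with only its $Q$-end in $T$ lies in $W_P = B^c$. Hence the rayless tree induced by $T$ is a component of the boundary graph, its $P$-vertices are included in $B$, and its $Q$-vertices are disjoint from $A$. By Theorem~\ref{Thm:Pairs}, $(A,B) \notin \RS(P+Q)$.

(d)$\Rightarrow$(c): Suppose that $(A,B) \in \IRS(P+Q) \setminus \RS(P+Q)$. By Theorem~\ref{Thm:Pairs}, some component of its boundary graph is a biased rayless tree. Let $T$ be its vertex set. By symmetry, we may assume that the $P$-vertices in $T$ are included in $B$ and the $Q$-vertices in $T$ are disjoint from $A$. Each vertex of $T$ has an edge in $B \setminus A$, and this set misses $\Sigma$, so (T1) holds. Any edge of $G(P,Q)$ with both ends in $T$ lies in $B \setminus A$, and hence in the component. This gives (T2).

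Let $L$ be a $Q$-vertex in $N(T)$, joined to $K \in T$ by an edge $x$. Then $x \in K \subseteq B$, and $x \notin B \setminus A$ because $L \notin T$. So $x \in A$. As $A$ is open, it includes one of the two granules $K$ and $L$ containing $x$. Since $K$ meets $B \setminus A$, we get $L \subseteq A$. The same argument with the open set $B^c$ shows that every $P$-vertex in $N(T)$ is included in $B^c$. Since $A \cap B^c = \emptyset$, (T3) holds, and $T$ is a trap.
\end{proof}

The theorem explains both why \eqref{Eq:C} is sufficient and how it can fail to be necessary.

\begin{corollary} \label{Cor:C}
If \eqref{Eq:C} holds, then $\RS(P+Q)$ is a complete lattice. The converse is true if $G(P,Q)$ has no cycle of length four.
\end{corollary}

\begin{proof}
An edge inside a trap violates \eqref{Eq:C}; this recovers the theorem of \cite{JarRad20}. If $x$ violates \eqref{Eq:C}, then the set $T$ of its two ends satisfies (T1) and (T2). An edge with both ends in $N(T)$ would lie on a cycle of length four through $x$. If there is no such cycle, $T$ is a trap.
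\end{proof}

In two further cases the criterion reduces to the following weakening of \eqref{Eq:C}:
\begin{equation} \label{Eq:S} \tag{S}
\text{every class of $P$ or $Q$ that consists of single edges is included in $\Sigma$.}
\end{equation}

\begin{proposition} \label{Prop:Special}
Let $P$ and $Q$ be equivalences on $U$.
\begin{enumerate}[\rm (i)]
\item If $\RS(P+Q)$ is a lattice, then \eqref{Eq:S} holds.
\item If $P \circ Q = Q \circ P$, then $\RS(P+Q)$ is a lattice if and only if \eqref{Eq:S} holds.
\item If $P \cap Q$ is the identity relation, then $\RS(P+Q)$ is a lattice if and only if $P$ and $Q$ are coherent.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose that a class $K$, say of $P$, violates \eqref{Eq:S}. Then $T = \{K\} \cup \{Q(x) \mid x \in K \setminus \Sigma\}$ satisfies (T1) and induces a star with single edges. The $Q$-vertices in $N(T)$ are leaves attached to $K$, so (T3) holds as well. Thus $T$ is a trap.

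(ii) Here $P \circ Q$ is an equivalence. So within a component of $G(P,Q)$, every $P$-vertex is adjacent to every $Q$-vertex. If $T$ is a trap, then $N(T)$ is the rest of its component, and by (T3), $T$ includes a whole side of that component. Take $K \in T$ on the other side. All edges of $K$ have both ends in $T$, so $K$ violates \eqref{Eq:S}. Together with (i), this proves the claim.

(iii) All edges are single. Therefore \eqref{Eq:C}, \eqref{Eq:S} and coherence each say that $\Sigma = U$. Apply (i) and Corollary~\ref{Cor:C}.
\end{proof}

\begin{example}
(a) Let $U = \{1,\dots,6\}$ and
\[ U/P = \{\{1,2,3\},\{4,5,6\}\}, \qquad U/Q = \{\{1,2,4\},\{3,5,6\}\}. \]
Then $P \circ Q = Q \circ P = U \times U$, and each class includes one of the parallel pairs $\{1,2\}$ and $\{5,6\}$. By Proposition~\ref{Prop:Special}(ii), $\RS(P+Q)$ is a lattice, although \eqref{Eq:C} fails at $3$.

No smaller universe has such a pair. Indeed, by Corollary~\ref{Cor:C}, the graph must contain a cycle of length four. If it has at most five edges, then some vertex of this cycle has only single edges, and \eqref{Eq:S} fails.

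(b) Take a path $v_0,v_1,\dots$ of single edges with at least two vertices. Add vertices $w_0$ and $w_1$, and join $w_j$ by two parallel edges to every $v_i$ with $i \equiv j \pmod 2$. A trap $T$ must be a subpath with at least one edge, so $w_0,w_1 \in N(T)$. By (T3), $T$ must then be the whole path. Consequently, the rough sets form a lattice when the path is infinite, and they do not when it is finite. In particular, the size of traps cannot be bounded, and the word ``rayless'' cannot be dropped from (T2).

(c) Let the classes of $P$ and $Q$ be the rows and the columns of $\N \times \N$. Then \eqref{Eq:S} fails, so there is a trap. As in the proof of Proposition~\ref{Prop:Special}(ii), every trap includes a whole side of the graph. Thus ``rayless'' cannot be replaced by ``finite''.
\end{example}

\section{The complexity of the lattice property} \label{Sec:Complexity}

Unlike \eqref{Eq:C}, the condition in Theorem~\ref{Thm:Main} quantifies over sets of classes. We show that this is unavoidable. One construction serves for both finite and countable universes.

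A \emph{test system} is a nonempty, at most countable set $S$ of \emph{tests} with the following data. Each $s \in S$ has a \emph{variable} $\lambda(s) \in \N$ and a set $\Omega(s) \subseteq \{0,1\}$ of \emph{admitted answers}. Each test is either \emph{initial} or \emph{follows} exactly one pair $(t,i)$, where $t \in S$ and $i \in \Omega(t)$. Going backwards from any test, one must arrive at an initial test in finitely many steps.

A \emph{valuation} is a map $\xi \colon \N \to \{0,1\}$, and its \emph{answer} to $s$ is $\xi[s] = \xi(\lambda(s))$. The tests \emph{reached} by $\xi$ are defined inductively: the initial tests are reached, and if $t$ is reached, then so are all tests following $(t,\xi[t])$. A \emph{run} of $\xi$ is an infinite sequence $s^1,s^2,\dots$ such that $s^1$ is initial and $s^{k+1}$ follows $(s^k,\xi[s^k])$ for all $k$. The valuation is \emph{admissible} if $\xi[s] \in \Omega(s)$ for every reached test $s$. It is \emph{successful} if it is admissible and its answers are eventually constant along every run.

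We construct a bipartite multigraph $G_S$ with sides $0$ and $1$. It has vertices $r_0,r_1$, and vertices $s_0,s_1$ for each $s \in S$; the subscript indicates the side. The \emph{base vertices} $b_0(s)$ and $b_1(s)$ of a test are defined recursively. If $s$ is initial, they are $r_0$ and $r_1$. If $s$ follows $(t,i)$, then
\[ b_i(s) = t_i \qquad \text{and} \qquad b_{1-i}(s) = b_{1-i}(t). \]
So $b_i(s) = t_i$ for the last test $t$ that is left with the answer $i$ on the way to $s$, and $b_i(s) = r_i$ if there is no such test. By a \emph{double edge} we mean two parallel edges. The edges of $G_S$ are:
\begin{enumerate}[\rm ({G}1)]
\item a single edge $r_0r_1$;
\item for each $s$, a double edge $s_0s_1$;
\item for each $s$ and $i$, an edge from $s_i$ to $b_{1-i}(s)$, which is single if $i \in \Omega(s)$ and double otherwise;
\item for each ordered pair $(s,t)$ of distinct tests with $\lambda(s) = \lambda(t)$, a path of three double edges from $s_0$ to $t_1$ through two new vertices.
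\end{enumerate}
This graph has no leaves and no isolated vertices. The two base vertices of a test are joined by a single edge of type (G1) or (G3).

\begin{lemma} \label{Lem:Tests}
The graph $G_S$ has a trap if and only if $S$ has a successful valuation.
\end{lemma}

\begin{proof}
For a valuation $\xi$, let
\[ T_\xi = \{r_0,r_1\} \cup \{ s_{\xi[s]} \mid s \text{ is reached by } \xi \}. \]
Then
\begin{equation} \label{Eq:Reached}
s \text{ is reached} \iff b_0(s), b_1(s) \in T_\xi.
\end{equation}
This is clear for initial tests. If $s$ follows $(t,i)$, then $b_i(s) = t_i$ belongs to $T_\xi$ exactly when $s$ is reached, and in that case $b_{1-i}(s) = b_{1-i}(t) \in T_\xi$ by induction. The lemma follows from two claims.

\smallskip
\emph{Claim 1. If $\xi$ is admissible, then $T_\xi$ is a trap if and only if $\xi$ is successful.}

Condition (T1) always holds. To verify (T3), we first show that
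\begin{equation} \label{Eq:Neighbour}
s_i \in N(T_\xi) \quad \text{implies} \quad b_{1-i}(s) \in T_\xi.
\end{equation}
The new vertices of (G4) are not in $T_\xi$. The other neighbours of $s_i$ are $b_{1-i}(s)$, $s_{1-i}$, and the vertices $t_{1-i}$ with $b_i(t) = s_i$. If one of the last kind were in $T_\xi$, then $t$ would be reached, and \eqref{Eq:Reached} would give $s_i \in T_\xi$, which is not the case. If $s_{1-i} \in T_\xi$, then $s$ is reached and $b_{1-i}(s) \in T_\xi$. This proves \eqref{Eq:Neighbour}.

The edge (G1) lies inside $T_\xi$, and by \eqref{Eq:Neighbour} no edge (G3) has both ends in $N(T_\xi)$. If $s_0,s_1 \in N(T_\xi)$, then $s$ is reached by \eqref{Eq:Neighbour} and \eqref{Eq:Reached}, so one of $s_0,s_1$ is in $T_\xi$, a contradiction. On a path $s_0,y,z,t_1$ of type (G4), $y \in N(T_\xi)$ requires $s_0 \in T_\xi$, and $z \in N(T_\xi)$ requires $t_1 \in T_\xi$. This excludes the two outer edges. It also excludes the middle one, because $\xi[s] = \xi[t]$. Hence (T3) holds.

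The edges inside $T_\xi$ are $r_0r_1$ and, for each reached $s$, the edge from $s_{\xi[s]}$ to its \emph{parent} $b_{1-\xi[s]}(s)$. They are single by admissibility. A parent is $r_0$, $r_1$ or a vertex of an earlier test, so $T_\xi$ induces a tree. This tree has a ray if and only if there is an infinite sequence of its vertices in which each is the parent of the next. The tests of such a sequence lie on one run, and their answers alternate. Conversely, suppose that the answers along a run change infinitely often. Divide the run into maximal blocks of equal answers, and take the last test $s$ of each block. The corresponding vertices $s_{\xi[s]}$ form a sequence in which each is the parent of the next. Thus (T2) holds exactly when $\xi$ is successful.

\smallskip
\emph{Claim 2. Every trap $T$ equals $T_\xi$ for some admissible $\xi$.}

No double edge has both ends in $T$. Every vertex of $T$ has a neighbour in $T$, so the new vertices of (G4) are not in $T$. Call a test $s$ \emph{active} if $b_0(s),b_1(s) \in T$. We make two observations.
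\begin{enumerate}[\rm (i)]
\item If $s$ is active, then $s_0,s_1 \in T \cup N(T)$. They are joined by a double edge, so by (T2) and (T3) exactly one of them is in $T$. Denote it by $s_{a(s)}$. Its edge (G3) lies inside $T$, whence $a(s) \in \Omega(s)$.
\item If $s_i, b_{1-i}(s) \in T$, then $s$ is active. Indeed, $s_{1-i} \in N(T)$, and $b_i(s)$ is adjacent both to $s_{1-i}$ and to $b_{1-i}(s)$. So (T3) forces $b_i(s) \in T$.
\end{enumerate}
By (ii), if an edge (G3) of a test lies inside $T$, then so does the edge between its base vertices. Starting from any edge inside $T$ and repeating this step, we get $r_0,r_1 \in T$.

Let $s$ and $t$ be active tests with $\lambda(s) = \lambda(t)$. If $a(s) = 0$ and $a(t) = 1$, then the two new vertices on the path (G4) from $s_0$ to $t_1$ are adjacent members of $N(T)$, which is impossible. So there is a valuation $\xi$ with $\xi[s] = a(s)$ for all active $s$.

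The initial tests are active. By (i) and (ii), a test following $(t,i)$ is active if and only if $t$ is active and $a(t) = i$. Hence the active tests are exactly those reached by $\xi$. By (i), $\xi$ is admissible and $T_\xi \subseteq T$. By (ii) and \eqref{Eq:Reached}, every edge inside $T$ has both ends in $T_\xi$. Therefore $T = T_\xi$.
\end{proof}

For NP-completeness we refer to \cite{GJ79}, and for the projective hierarchy to \cite{Kech95}. The equivalences on $\N$ form a closed subspace of the Cantor space $2^{\N \times \N}$. A $\boldsymbol{\Pi}^1_2$ set is \emph{$\boldsymbol{\Pi}^1_2$-complete} if every $\boldsymbol{\Pi}^1_2$ subset of $\N^\N$ is its preimage under a continuous map.

\begin{theorem} \label{Thm:Complexity}
\begin{enumerate}[\rm (i)]
\item Given two equivalences $P$ and $Q$ on a finite set, it is coNP-complete to decide whether $\RS(P+Q)$ is a lattice.
\item For each finite $n \geq 2$, the set of $n$-tuples $\E$ of equivalences on $\N$ such that $\RS(\E)$ is a lattice is $\boldsymbol{\Pi}^1_2$-complete.
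\end{enumerate}
\end{theorem}

\begin{proof}
(i) A trap can be verified in polynomial time, so the problem is in coNP by Theorem~\ref{Thm:Main}. For hardness, take an instance of 3-SAT with at least one clause. For each clause $\ell_1 \vee \ell_2 \vee \ell_3$, introduce tests $s^1,s^2,s^3$, where $s^j$ has the variable of $\ell_j$. The test $s^1$ is initial. For $j = 1,2$, the test $s^j$ admits both answers, and $s^{j+1}$ follows $(s^j,i)$, where $i$ is the value making $\ell_j$ false. The test $s^3$ admits only the value making $\ell_3$ true.

This test system $S$ has no runs, and a valuation is admissible exactly when it satisfies the formula. The graph $G_S$ has $O(|S|^2)$ edges, and equivalences $P,Q$ with $G(P,Q) \cong G_S$ can be computed in polynomial time. By Lemma~\ref{Lem:Tests} and Theorem~\ref{Thm:Main}, $\RS(P+Q)$ is a lattice if and only if the formula is unsatisfiable.

(ii) By Corollary~\ref{Cor:Complete}, $\RS(\E)$ is a lattice if and only if for all $A,B \subseteq \N$ there is $X \subseteq \N$ such that $(A,B) \notin \IRS(\E)$ or $\rho(X) = (A,B)$. The last condition is Borel in $(\E,A,B,X)$, so the set is $\boldsymbol{\Pi}^1_2$. Repeating an equivalence does not change the approximations, so it is enough to prove hardness for $n=2$.

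Let $Z \subseteq \N^\N$ be $\boldsymbol{\Sigma}^1_2$. Then $Z$ is the projection of a coanalytic subset of $\N^\N \times 2^\N$. By the tree representation of analytic sets \cite[Sections 25 and 37]{Kech95}, there is a nonempty set $R \subseteq \bigcup_k (\N^k \times 2^k \times \N^k)$, closed under taking initial segments, such that
\begin{equation} \label{Eq:Normal}
z \in Z \iff (\exists \alpha \in 2^\N)(\forall w \in \N^\N)(\exists k) \ (z|k,\alpha|k,w|k) \notin R .
\end{equation}
For $z \in \N^\N$, define a test system $S_z$ as follows. For each $k$ and each $(u,v) \in 2^k \times \N^k$ with $(z|k,u,v) \in R$, take three tests $p(u,v)$, $q(u,v)$ and $s(u,v)$. Their variables are $0$, $1$ and $k+2$, and their sets of admitted answers are $\{0\}$, $\{1\}$ and $\{0,1\}$, respectively. The test $p(\emptyset,\emptyset)$ is initial. The test $q(u,v)$ follows $(p(u,v),0)$, and $s(u,v)$ follows $(q(u,v),1)$. Finally, $p(u^\frown i, v^\frown m)$, when present, follows $(s(u,v),i)$.

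A valuation $\xi$ is admissible exactly when $\xi(0) = 0$ and $\xi(1) = 1$. For such a valuation, put $\alpha(k) = \xi(k+2)$. Its runs correspond to the sequences $w$ with $(z|k,\alpha|k,w|k) \in R$ for all $k$, and along each run both answers occur infinitely often. So $\xi$ is successful if and only if it has no run. By \eqref{Eq:Normal} and Lemma~\ref{Lem:Tests}, $G_{S_z}$ has a trap if and only if $z \in Z$.

All graphs $G_{S_z}$ are subgraphs of the one obtained by using every pair $(u,v)$. Identify the edge set of this fixed graph with $\N$. Let $P_z$ and $Q_z$ be the equivalences on $\N$ that represent $G_{S_z}$ on its edges and have all other numbers as singleton classes. This only adds components consisting of one edge, which do not affect traps. Whether a given edge belongs to $G_{S_z}$ depends on a finite initial segment of $z$, so $z \mapsto (P_z,Q_z)$ is continuous. By Theorem~\ref{Thm:Main}, $\RS(P_z+Q_z)$ is a lattice if and only if $z \notin Z$.
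\end{proof}

A set of first-order sentences about $P$ and $Q$ defines a Borel set of structures on $\N$, and a $\boldsymbol{\Pi}^1_2$-complete set is not Borel. Hence no list of first-order conditions such as \eqref{Eq:C} or \eqref{Eq:S}, even an infinite one, characterizes the lattice property.

On a finite set, Theorem~\ref{Thm:Pairs} decides in polynomial time whether a given pair belongs to $\RS(P+Q)$. Unless $\mathrm{P} = \mathrm{NP}$, there is no such test for three equivalences.

\begin{proposition} \label{Prop:Three}
Given three equivalences $\E = (E_1,E_2,E_3)$ on a finite set $U$, it is NP-complete to decide whether $(\emptyset,U) \in \RS(\E)$.
\end{proposition}

\begin{proof}
We have $\rho(X) = (\emptyset,U)$ if and only if every granule meets both $X$ and $X^c$, so the problem is in NP. We reduce from not-all-equal 3-SAT, which is NP-complete \cite{Sch78}. Given $m \geq 1$ clauses, let $U$ consist of the pairs $(v,j)$, where $v$ is a variable and $j \in \Z_{6m+2}$. The $E_1$-classes are the sets $\{(v,2j),(v,2j+1)\}$, and the $E_2$-classes are the sets $\{(v,2j+1),(v,2j+2)\}$.

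Number the occurrences of literals from $1$ to $3m$. Represent the $j$th occurrence by $(v,2j)$ if it is $v$, and by $(v,2j+1)$ if it is $\neg v$. The $E_3$-classes are the triples representing the clauses, together with the set of all remaining elements. The latter contains $(v,0)$ and $(v,1)$ for every $v$.

A set $X$ splits all classes of $E_1$ and $E_2$ exactly when, for each $v$, it contains precisely the pairs $(v,j)$ with $j$ even or precisely those with $j$ odd. Call $v$ true in the first case and false in the second. Such a set splits all $E_3$-classes if and only if every clause has a true literal and a false literal.
\end{proof}

\section*{Some concluding remarks}

For two equivalences on any set, the optimistic rough sets form a lattice exactly when the graph of the classes has no trap. When there is a trap, the elements that must be added to obtain the completion are those whose boundary graph has a biased rayless tree as a component. Each of them is a join of two rough sets and a meet of two rough sets.

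For a finite number $n \geq 3$ of equivalences, our results are less complete. The sharp bound of Theorem~\ref{Thm:Joins}, the completeness of $\RS(\E)$ whenever it is a lattice, and the classification of complexity on countable universes all remain valid. However, we have no description by forbidden configurations, and Proposition~\ref{Prop:Three} is an obstacle to the method of Section~\ref{Sec:Pairs}. On finite universes the lattice property is coNP-hard by Theorem~\ref{Thm:Complexity}(i), and it belongs to $\Pi_2^{\mathrm p}$ by Corollary~\ref{Cor:Complete}. We leave its exact complexity for $n \geq 3$ open.

\begin{thebibliography}{99}

\bibitem{DaPr02}
B.~A. Davey and H.~A. Priestley, \emph{Introduction to Lattices and Order}, 2nd ed., Cambridge University Press, 2002.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}, W.~H. Freeman, 1979.

\bibitem{Geg26}
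D.~G\'eg\'eny, \emph{Durva halmazok \'es h\'al\'oelm\'eleti vizsg\'alatuk}, PhD thesis, University of Miskolc, 2026, doi:10.14750/ME.2026.011.

\bibitem{GKR22}
D.~G\'eg\'eny, L.~Kov\'acs and S.~Radeleczki, Lattices defined by multigranular rough sets, \emph{Internat. J. Approx. Reason.} \textbf{151} (2022).

\bibitem{Iwin87}
T.~B. Iwi\'nski, Algebraic approach to rough sets, \emph{Bull. Polish Acad. Sci. Math.} \textbf{35} (1987), 673--683.

\bibitem{JarRad14}
J.~J\"arvinen and S.~Radeleczki, Rough sets determined by tolerances, \emph{Internat. J. Approx. Reason.} \textbf{55} (2014), 1419--1438.

\bibitem{JarRad20}
J.~J\"arvinen and S.~Radeleczki, The structure of multigranular rough sets, \emph{Fund. Inform.} \textbf{176} (2020), 17--41; arXiv:2002.05238.

\bibitem{Kech95}
A.~S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Pawl82}
Z.~Pawlak, Rough sets, \emph{Internat. J. Comput. Inform. Sci.} \textbf{11} (1982), 341--356.

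\bibitem{PomPom88}
J.~Pomyka{\l}a and J.~A. Pomyka{\l}a, The Stone algebra of rough sets, \emph{Bull. Polish Acad. Sci. Math.} \textbf{36} (1988), 495--508.

\bibitem{Qian2010}
Y.~Qian, J.~Liang, Y.~Yao and C.~Dang, MGRS: A multi-granulation rough set, \emph{Inform. Sci.} \textbf{180} (2010), 949--970.

\bibitem{Sch78}
T.~J. Schaefer, The complexity of satisfiability problems, in: \emph{Proc. 10th ACM Symposium on Theory of Computing}, 1978, 216--226.

\bibitem{She2012}
Y.~She and X.~He, On the structure of the multigranulation rough set model, \emph{Knowledge-Based Systems} \textbf{36} (2012), 81--92.

\end{thebibliography}

\end{document}
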